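# The Additive Price of Privacy in Online Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal and Singh (2017) showed that Follow-the-Regularized-Leader, run on noisy prefix sums, is $\varepsilon$-differentially private and has regret $O(\sqrt T)+\tilde O(1/\varepsilon)$. We give a short, self-contained proof of their theorem, for their algorithm and for general regularizers and decision sets. Privacy follows from a ratio of densities, and the regret bound from completing a square. The proof gives the best possible leading constant and noise scale, correcting two constants in the original statement. The same method proves their multi-armed bandit theorem without truncating the noise.

## 1 Introduction

An online learner updates its decisions as data arrive, so its decisions can reveal information about the people who supplied the data. Differential privacy (Dwork et al., 2006) limits what the whole sequence of decisions reveals about any one round. The basic question is how much regret this protection costs.

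For linear losses, Agarwal and Singh (2017), henceforth AS, showed that the cost is additive and polylogarithmic in the horizon. This paper gives a simpler proof of that result. No theorem from privacy or online learning is assumed.

### 1.1 Full-Information Setting: An Additive Price

The main theorem of AS is their Theorem 3.1. It bounds the regret of private Follow-the-Regularized-Leader (FTRL) by the usual non-private term plus the expected width of the decision set in the direction of the noise. Our Theorem 3.1 proves this bound, and Table 1 compares the two arguments.

The printed statement omits a factor $\sqrt2$ in the non-private term and a factor $2$ in the noise scale. Appendix A shows that it is false without either one. We restore both factors and keep the additive term as printed.

| Step | Proof of AS | This proof |
|---|---|---|
| Privacy | Tree-aggregation theorem (cited) | A ratio of densities |
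| Curvature of the regularizer | Stability of consecutive minimizers (cited) | Completing a square (Lemma 3.3) |
| Noise that changes over time | A second algorithm that draws its noise once | The expectation of Lemma 3.3 |
| Comparison with the best decision | Be-the-leader lemma (cited) | The sum of those expectations |

*Table 1. The two proofs in the full-information setting.*

### 1.2 Bandits: No Truncation

The principal multi-armed bandit result of AS is their Theorem 4.1. Its proof conditions on all the noise being small, transfers the regret to a noisy loss sequence, and invokes a regret theorem for EXP2. Section 4 replaces these steps with one evaluation of the Laplace moment generating function. We do not treat the further results of AS on perturbed leaders and linear bandits.

### 1.3 Related Work

Tree-based aggregation is due to Dwork et al. (2010) and Chan et al. (2011), and our privacy proof is their argument written out. Jain et al. (2012) and Smith and Thakurta (2013) applied it to online convex optimization. AS padded the noise so that it has the same distribution in every round, and saw that this makes its cost additive. We use both their algorithm and this observation. Their regret analysis rests on the be-the-leader lemma (Kalai and Vempala, 2005) and on FTRL stability (Hazan, 2016). Later, Andersson and Pagh (2023) obtained identically distributed noise without padding. Asi et al. (2023) and Li and Ye (2026) improved the rates for experts in some regimes, using other algorithms.

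The closest work in method is that of Abernethy et al. (2014), who analyze regularization and perturbation through smoothed potentials. Telescoping the optimal value of the regularized problem is also classical (Nesterov, 2009; McMahan, 2017). Our Lemma 3.3 is a directional form of the fact that a strongly convex function has a smooth conjugate. Our contribution is to show that this inequality, proved directly, replaces the whole regret analysis of AS.

For bandits, Tossou and Dimitrakakis (2017) obtained a result similar to that of AS, and Asi et al. (2025) improved the dependence on $\varepsilon$ by batching. We use the EXP3 potential of Auer et al. (2002). Dinitz et al. (2023) apply this potential to unbounded noisy losses under full information, and Richard (2026) adapts the EXP3 analysis to a locally private setting.

### 1.4 Overview of Our Techniques

**Full-Information Setting:** Let $\Phi(\theta)$ be the optimal value of the regularized problem with cumulative loss $\theta$. Up to a second-order term, the minimizer at $\theta$ loses at most $\Phi(\theta+l)-\Phi(\theta)$ on the next loss $l$. This holds for every $\theta$, so it applies to the noisy sums that the algorithm actually uses. These differences do not telescope, but their expectations do. The argument never compares two minimizers or differentiates $\Phi$.

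**Bandit Feedback:** We again bound the expected increment of $\Phi$. The noise enters the increment through an exponential, whose expectation has a closed form. No bound on individual noise samples is needed.

## 2 Model and Preliminaries

**Full-Information Setting:** Let $\mathcal X\subset\mathbb R^N$ be compact and convex, with more than one point, and let $\mathcal Y\subset\mathbb R^N$ be bounded. As in AS, the losses $l_1,\dots,l_T\in\mathcal Y$ are fixed in advance. In round $t$ the learner plays $x_t\in\mathcal X$ and then sees $l_t$. With $L_t=l_1+\dots+l_t$ and $L_0=0$,
$$\mathrm{Regret}=\sum_{t=1}^T\mathbb E\langle l_t,x_t\rangle-\min_{x\in\mathcal X}\langle L_T,x\rangle .$$

**Partial-Information Setting:** In the multi-armed bandit problem, $l_t\in[-1,1]^N$. The learner plays a basis vector $e_{i_t}$, sees only $l_t(i_t)$, and is compared with the best basis vector.

**Differential Privacy:** An algorithm is $\varepsilon$-differentially private if replacing one loss vector by another changes the probability of every event about $(x_1,\dots,x_T)$ by a factor of at most $e^\varepsilon$.

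**Notation:** We assume $T\ge2$ and write $h=\lceil\log_2T\rceil$, which is how we read $\log T$ in the tree mechanism of AS. Put $\|\mathcal Y\|_1=\sup_{l\in\mathcal Y}\|l\|_1$, and let $\Delta\le2\|\mathcal Y\|_1$ be the $\ell_1$-diameter of $\mathcal Y$.

A regularizer $R$ is continuous on $\mathcal X$ and has a positive definite Hessian at each point of the relative interior $\operatorname{ri}\mathcal X$. This includes negative entropy on the simplex. Define
$$D_R=\max_{\mathcal X}R-\min_{\mathcal X}R,\qquad \sigma(l)^2=\sup_{x\in\operatorname{ri}\mathcal X}\,l^\top\nabla^2R(x)^{-1}l .$$
Thus $\sigma(l)$ is the largest dual Hessian norm of $l$.

The distribution $\mathrm{Lap}^N(\lambda)$ has density proportional to $e^{-\|z\|_1/\lambda}$. Each coordinate has variance $2\lambda^2$ and moment generating function $1/(1-s^2\lambda^2)$ for $|s|<1/\lambda$. Let $Z$ be a sum of $h$ independent draws from it, and define
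$$D_{\rm Lap}(\lambda)=\mathbb E\Big[\max_{x\in\mathcal X}\langle Z,x\rangle-\min_{x\in\mathcal X}\langle Z,x\rangle\Big]=-2\,\mathbb E\min_{x\in\mathcal X}\langle Z,x\rangle. \tag{1}$$
The second equality holds because $Z$ is symmetric. By scaling, $D_{\rm Lap}(\lambda)$ is proportional to $\lambda$.

## 3 Full-Information Setting: An Additive Price

We state the theorem, then the algorithm and its standard instances.

**Theorem 3.1.** *For all $\eta,\lambda>0$, Algorithm 1 is $(h\Delta/\lambda)$-differentially private and satisfies*
$$\mathrm{Regret}\le\frac{D_R}{\eta}+\frac\eta2\sum_{t=1}^T\sigma(l_t)^2+\frac12D_{\rm Lap}(\lambda). \tag{2}$$
*In particular, fix $V>0$ and put $\lambda_0=h\|\mathcal Y\|_1/\varepsilon$. With $\lambda=2\lambda_0$ and $\eta=\sqrt{2D_R/V}$, the algorithm is $\varepsilon$-differentially private, and whenever $\sum_t\sigma(l_t)^2\le V$,*
$$\mathrm{Regret}\le\sqrt{2D_RV}+D_{\rm Lap}(\lambda_0). \tag{3}$$

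AS state the bound $\sqrt{D_RV}+D_{\rm Lap}(\lambda_0)$, with $\lambda=\lambda_0$ and $V=\sum_t\sigma(l_t)^2$, and leave the tuning of $\eta$ implicit. We treat $V$ as a parameter because a learning rate computed from the private losses could itself leak information. The factor $\frac12$ on the last term of (2) pays for the doubled noise.

A *block* is an interval $\{k2^j+1,\dots,(k+1)2^j\}\subseteq\{1,\dots,T-1\}$, where $j,k\ge0$ are integers. Since $T-1<2^h$, each round lies in at most $h$ blocks. For $0\le t<T$, the binary expansion of $t$ partitions $\{1,\dots,t\}$ into a set $S_t$ of at most $h$ blocks, one for each nonzero digit.

> **Algorithm 1: Private FTRL** (Algorithms 1 and 2 of AS, combined)
>
> All noise vectors are independent draws from $\mathrm{Lap}^N(\lambda)$. For $t=1,\dots,T$:
>
> 1. Let $\tilde L_{t-1}$ be $\sum_{I\in S_{t-1}}y_I$ plus $h-|S_{t-1}|$ fresh noise vectors.
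> 2. Play $x_t\in\arg\min_{x\in\mathcal X}\{\eta\langle\tilde L_{t-1},x\rangle+R(x)\}$, breaking any ties by a fixed measurable rule.
> 3. Observe $l_t$. For each block $I$ ending at $t$, let $y_I$ be $\sum_{s\in I}l_s$ plus a fresh noise vector.

Each $\tilde L_{t-1}$ contains exactly $h$ noise vectors, so it has the distribution of $L_{t-1}+Z$.

**Corollary 3.2.** *Algorithm 1 attains the following bounds with $\varepsilon$-differential privacy.*

1. ***Experts** (the simplex, $\|l_t\|_\infty\le1$):* $\ \mathrm{Regret}\le\sqrt{2T\ln N}+2Nh^2(1+\ln N)/\varepsilon$.
2. ***Ball** ($\|x\|_2\le1$, $\|l_t\|_2\le1$):* $\ \mathrm{Regret}\le\sqrt T+3Nh^{3/2}/\varepsilon$.
3. ***Cube** ($\|x\|_\infty\le1$, $\|l_t\|_1\le1$):* $\ \mathrm{Regret}\le\sqrt{NT}+3Nh^{3/2}/\varepsilon$.

The substitutions are given in Appendix B.

### 3.1 Proof of Theorem 3.1

**Privacy:** Up to a constant that does not depend on the losses, the vectors $y_I$ have joint density
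$$\prod_I\exp\Big(-\frac1\lambda\Big\|y_I-\sum_{s\in I}l_s\Big\|_1\Big).$$
Replacing one loss changes at most $h$ factors, each by a ratio of at most $e^{\Delta/\lambda}$. The decisions are a fixed function of the $y_I$ and of the independent noise drawn in Step 1. Integrating, the probability of any event about the decisions changes by a factor of at most $e^{h\Delta/\lambda}$.

**Regret Analysis:** Let $\Phi(\theta)=\min_{x\in\mathcal X}\{\langle\theta,x\rangle+R(x)/\eta\}$.

**Lemma 3.3 (One Step).** *If $x$ attains the minimum defining $\Phi(\theta)$, then for every $l$,*
$$\langle l,x\rangle\le\Phi(\theta+l)-\Phi(\theta)+\frac\eta2\sigma(l)^2 .$$

*Proof.* Put $c=\eta\sigma(l)^2$. The cases $l=0$ and $c=\infty$ are trivial, so assume $0<c<\infty$. Define
$$g(y)=\langle\theta,y\rangle+\frac{R(y)}\eta-\frac{\langle l,y-x\rangle^2}{2c}.$$
By Cauchy–Schwarz, $\langle l,v\rangle^2\le\sigma(l)^2\,v^\top\nabla^2R(y)v$ for all $v$ and all $y\in\operatorname{ri}\mathcal X$. Hence $\nabla^2g\succeq0$ there, and by continuity $g$ is convex on $\mathcal X$.

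Fix $y\in\mathcal X$ and put $a=\langle l,y-x\rangle$. For $0<s\le1$, convexity of $g$ and then optimality of $x$ give
$$g(y)-g(x)\ \ge\ \frac{g(x+s(y-x))-g(x)}s\ \ge\ -\frac{sa^2}{2c}.$$
Letting $s\to0$ shows that $g(y)\ge g(x)=\Phi(\theta)$. Completing the square,
$$\langle\theta+l,y\rangle+\frac{R(y)}\eta=g(y)+\langle l,x\rangle+\frac{(a+c)^2}{2c}-\frac c2\ \ge\ \Phi(\theta)+\langle l,x\rangle-\frac c2 .$$
Now minimize over $y$. ∎

Apply the lemma with $\theta=\tilde L_{t-1}$ and $l=l_t$, and take expectations, which are finite because $\Phi$ is Lipschitz. Since $\tilde L_{t-1}$ is distributed as $L_{t-1}+Z$,
$$\mathbb E\langle l_t,x_t\rangle\le\mathbb E\Phi(L_t+Z)-\mathbb E\Phi(L_{t-1}+Z)+\frac\eta2\sigma(l_t)^2 .$$
When we sum over $t$, the potential terms telescope to $\mathbb E\Phi(L_T+Z)-\mathbb E\Phi(Z)$. For any fixed $u\in\mathcal X$, the identity $\mathbb EZ=0$ and equation (1) give, respectively,
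$$\mathbb E\Phi(L_T+Z)\le\langle L_T,u\rangle+\frac{\max R}\eta,\qquad \mathbb E\Phi(Z)\ge\frac{\min R}\eta-\frac12D_{\rm Lap}(\lambda).$$
This proves (2). Substituting the stated $\eta$ and $\lambda$ gives (3). ∎

**Remark 3.4.** For an arbitrary integrable noise distribution, keep the term $\mathbb E\langle Z,u\rangle\le\mathbb E\max_x\langle Z,x\rangle$ in the last step. This gives (2) with the full expected width in place of half of it. It proves Theorem 3.4 of AS, with the same correction of the leading constant.

## 4 Private Multi-Armed Bandits

The same approach of summing expected increments proves the bandit theorem.

**Theorem 4.1.** *Let $N\ge2$, $\lambda>0$ and $K\ge\sqrt{1+2\lambda^2}$. Set $\gamma=\sqrt{N\ln N/(2T)}$ and $\eta=\gamma/(NK)$, and suppose $\gamma\le1$. Then Algorithm 2 is $(2/\lambda)$-differentially private and*
$$\mathrm{Regret}\le5K\sqrt{NT\ln N}.$$

> **Algorithm 2: Exponential weights with noisy feedback** (Algorithms 4 and 5 of AS, combined)
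>
> Set $\hat L_0=0$. For $t=1,\dots,T$:
>
> 1. Let $q_t(i)\propto e^{-\eta\hat L_{t-1}(i)}$ and $p_t(i)=(1-\gamma)q_t(i)+\gamma/N$. Play $i_t\sim p_t$.
> 2. Let $y_t=l_t(i_t)+z_t$, with a fresh $z_t\sim\mathrm{Lap}^1(\lambda)$.
> 3. Set $\hat L_t=\hat L_{t-1}+y_te_{i_t}/p_t(i_t)$.

The choice $K^2=1+2\lambda^2\ln(NT)$ gives the $\eta$ and $\gamma$ of AS. For $\varepsilon\le1$ and $\lambda=2/\varepsilon$, it yields their bound $O(\sqrt{NT\log T\log N}/\varepsilon)$. We again double their noise scale, because the losses range over an interval of length $2$. The choice $K^2=1+2\lambda^2$ removes the factor $\sqrt{\log T}$. If $\gamma>1$, then uniform play is private and already has regret at most $2T\le\sqrt{2NT\ln N}$.

### 4.1 Proof of Theorem 4.1

**Privacy:** The transcript $(i_t,y_t)_{t\le T}$ has density $\prod_tp_t(i_t)\,e^{-|y_t-l_t(i_t)|/\lambda}/(2\lambda)$, where $p_t$ depends only on the earlier transcript. Replacing one loss changes one factor, by a ratio of at most $e^{2/\lambda}$.

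**Regret Analysis:** Use the entropic potential $\Phi(\theta)=-\frac1\eta\ln\big(\frac1N\sum_ie^{-\eta\theta(i)}\big)$. Condition on the first $t-1$ rounds and put $a_i=\eta/p_t(i)$. Since $-\ln w\ge1-w$,
$$\Phi(\hat L_t)-\Phi(\hat L_{t-1})\ge\frac{q_t(i_t)}\eta\big(1-e^{-a_{i_t}y_t}\big).$$
We have $a_i\le1/K$, so $a_i\le1$ and $a_i^2\lambda^2\le\frac12$. Therefore
$$\mathbb E\big[e^{-a_iy_t}\mid i_t=i\big]=\frac{e^{-a_il_t(i)}}{1-a_i^2\lambda^2}\le e^{-a_il_t(i)}+2e\,a_i^2\lambda^2\le1-a_il_t(i)+3K^2a_i^2,$$
where the last step uses $e^{-w}\le1-w+w^2$ for $|w|\le1$.

The function $u\mapsto u/((1-\gamma)u+\gamma/N)$ is concave and equals $1$ at $u=1/N$, so $\sum_iq_t(i)/p_t(i)\le N$. Averaging over $i_t$, the expected increment of $\Phi$ is at least
$$\langle q_t,l_t\rangle-3K^2\eta\sum_i\frac{q_t(i)}{p_t(i)}\ \ge\ \langle p_t,l_t\rangle-2\gamma-3K\gamma .$$
Finally, $\Phi(0)=0$, $\mathbb E\hat L_T=L_T$, and $\Phi(\theta)\le\theta(i)+(\ln N)/\eta$ for every $i$. Taking expectations and summing over $t$ gives
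$$\mathrm{Regret}\le\frac{\ln N}\eta+5K\gamma T=7K\gamma T\le5K\sqrt{NT\ln N}.$$
This completes the proof. ∎

## 5 Conclusion

The additive regret bound of AS follows from one deterministic inequality, averaged over the noise and summed over time. The only property of the tree mechanism that makes the sum telescope is that every released prefix sum has the same error distribution. The leading constant is optimal, and the noise scale is the smallest that makes this algorithm private in general. We do not claim that the additive term is optimal among all algorithms.

## References

- J. Abernethy, P. Bartlett, A. Rakhlin and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
- J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- N. Agarwal and K. Singh. The price of differential privacy for online learning. ICML, 2017. arXiv:1701.07953.
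- J. D. Andersson and R. Pagh. A smooth binary mechanism for efficient private continual observation. arXiv:2306.09666, 2023.
- H. Asi, V. Feldman, T. Koren and K. Talwar. Private online prediction from experts: separations and faster rates. COLT, 2023.
- H. Asi, V. Raman and K. Talwar. Faster rates for private adversarial bandits. ICML, 2025.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- T.-H. H. Chan, E. Shi and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
- M. Dinitz, S. Kale, S. Lattanzi and S. Vassilvitskii. Almost tight bounds for differentially private densest subgraph. arXiv:2308.10316, 2023.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC, 2010.
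- E. Hazan. Introduction to online convex optimization. *Found. Trends Optim.*, 2016.
- P. Jain, P. Kothari and A. Thakurta. Differentially private online learning. COLT, 2012.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.
- B. Li and P. Ye. Private online prediction from experts with small losses. arXiv:2610.29575, 2026.
- H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *JMLR*, 2017.
- Y. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.*, 2009.
- H. Richard. Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026, 2026.
- A. Smith and A. Thakurta. (Nearly) optimal algorithms for private online learning in full-information and bandit settings. NIPS, 2013.
- A. Tossou and C. Dimitrakakis. Achieving privacy in the adversarial multi-armed bandit. AAAI, 2017.

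## Appendix A: The Two Constants Are Necessary

These facts are not used in the proofs above. They explain why Theorem 3.1 differs from the printed statement.

**Fact A.1.** *No algorithm satisfies (3) in general with a constant smaller than $\sqrt2$ in front of $\sqrt{D_RV}$.*

*Proof.* We apply the construction of Abernethy et al. (2008) to the mean decision. Let $\mathcal X=\mathcal Y$ be the Euclidean unit ball in $\mathbb R^3$, with $R(x)=\frac12\|x\|_2^2$ and $V=T$. The vector $\mathbb Ex_t$ is determined by $l_1,\dots,l_{t-1}$. So we can choose in advance unit vectors $l_t$ orthogonal to both $\mathbb Ex_t$ and $L_{t-1}$.

The expected loss is then zero, while $\|L_T\|_2^2=T=\sum_t\sigma(l_t)^2$. Hence $\mathrm{Regret}=\sqrt T=\sqrt{2D_RV}$. For fixed $\varepsilon$, the additive term $D_{\rm Lap}(\lambda_0)$ is $O(\log^2T)$, which is negligible as $T\to\infty$. ∎

**Fact A.2.** *Let $\mathcal X=[0,1]$, $\mathcal Y=[-1,1]$ and $R(x)=x\ln x+(1-x)\ln(1-x)$. For any $\eta>0$, Algorithm 1 is $\varepsilon$-differentially private only if $\lambda\ge2h/\varepsilon=2\lambda_0$.*

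*Proof.* The decision $x_{t+1}=1/(1+e^{\eta\tilde L_t})$ reveals $\tilde L_t$. Take $l_1=\pm1$ and all other losses zero. The estimates at $t=1,2,4,\dots,2^{h-1}$ use disjoint sets of noise vectors, so they are independent copies of $l_1+Z$.

Apply privacy to the event that all these estimates exceed $b+1$. This gives
$$\mathbb P(Z>b)^h\le e^\varepsilon\,\mathbb P(Z>b+2)^h .$$
Iterate this from $b=0$ and apply Markov's inequality. For every integer $k\ge1$ and every $0<s<1/\lambda$,
$$\tfrac12e^{-k\varepsilon/h}\le\mathbb P(Z>2k)\le e^{-2ks}(1-s^2\lambda^2)^{-h}.$$
Letting $k\to\infty$ gives $2s\le\varepsilon/h$. Now let $s\to1/\lambda$. ∎

## Appendix B: Proof of Corollary 3.2

We evaluate (3), with $Z$ at scale $\lambda_0$.

**Experts.** Take $R(x)=\sum_ix_i\ln x_i$. Then $D_R=\ln N$ and $\sigma(l)^2=\sup_x\sum_ix_i\,l(i)^2\le1$, so $V=T$ is admissible. Also $\lambda_0=hN/\varepsilon$. The $\ell_\infty$-norm of one noise vector is the maximum of $N$ independent exponential variables, and has mean $\lambda_0\sum_{i\le N}1/i$. Hence $D_{\rm Lap}(\lambda_0)\le2\mathbb E\|Z\|_\infty\le2h\lambda_0(1+\ln N)$.

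**Ball and cube.** Take $R(x)=\|x\|_2^2$, so that $\sigma(l)^2=\|l\|_2^2/2$ and $V=T/2$ is admissible. Each coordinate of $Z$ has variance $2h\lambda_0^2$.

- For the ball, $D_R=1$, $\lambda_0=h\sqrt N/\varepsilon$ and $D_{\rm Lap}(\lambda_0)=2\mathbb E\|Z\|_2\le2\lambda_0\sqrt{2hN}$.
- For the cube, $D_R=N$, $\lambda_0=h/\varepsilon$ and $D_{\rm Lap}(\lambda_0)=2\mathbb E\|Z\|_1\le2N\lambda_0\sqrt{2h}$.

In both cases the additive term is at most $2\sqrt2\,Nh^{3/2}/\varepsilon\le3Nh^{3/2}/\varepsilon$. ∎
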